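\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newenvironment{pf}{\noindent\textbf{Proof:} }{\hfill$\Box$\medskip}

\begin{document}

\title{When is ranking by fair predictions wrong on every scale?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An employer who must hire one applicant under statistical parity can rank the applicants by their percentiles within their own groups, or equivalently by optimal fair predictions. Zhu and Ryzhov showed by example that this rule need not maximize expected performance. Since the scale of performance is often arbitrary, we ask when a single fair policy beats percentile ranking on every increasing scale at once. The answer depends on the maps that match quantiles across groups: percentile ranking is undominated if and only if these maps commute and no composition of them crosses the identity. With two groups, it is dominated exactly when the distribution functions cross. With three or more, it is dominated generically, even when the groups are strictly ordered. We also characterize when a fixed share of its price of fairness can be avoided on all scales, and we compute this share in the limit of small disparities. For $G$ ordered groups of equal size, the largest limiting share is $0$ when $G=2$, $1/4$ when $G=3$, and $1-(2+o(1))/\log G$ as $G\to\infty$.
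\end{abstract}

\section{Introduction}\label{sec:intro}

A committee has one position to fill and $K$ applications to read. Each applicant belongs to a group $Z$ and has a predicted performance $V$, whose distribution function in group $z$ is $F_z$. The decision must satisfy statistical parity: someone who is told only the applicants' groups should find each applicant equally likely to be hired. A simple way to comply is to compute each applicant's percentile
\begin{equation*}
U=F_Z(V)
\end{equation*}
and hire the applicant with the largest one. We call this policy \textit{percentile ranking} and denote it by $\pi^U$. The most accurate fair prediction of $V$ is an increasing function of $U$ \citep{Ch20,LG20}, so a committee that ranks by optimal fair predictions is using $\pi^U$.

\citet{ZR} showed that the committee can sometimes do better. For two groups, they derived the fair policy that maximizes the expected performance of the hire, and they gave an instance in which $\pi^U$ falls short of it. Their policy compares the difference between the best performances in the two groups with a threshold. It therefore changes if performance is replaced by its logarithm, or by any other nonlinear increasing transformation, whereas $\pi^U$ does not.

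This leaves the committee with a reasonable defense of percentile ranking. Grades, test scores and ratings have no canonical scale, and comparisons between groups can be reversed by rescaling them \citep{BL13}. Members who agree that higher performance is better may disagree about how much better. To persuade all of them, one would need a \textit{single} fair policy that beats $\pi^U$ on \textit{every} scale, meaning that the performance of its hire is larger in the sense of first-order stochastic dominance. When does such a policy exist, and how much does it gain?

The answer depends on the maps $T_{yz}=F_z^{-1}\circ F_y$, which send a performance level in group $y$ to the level with the same percentile in group $z$. We obtain three results, for continuous distributions with a common interval of support.

\begin{enumerate}
\item Percentile ranking is undominated if and only if the maps $T_{yz}$ commute and no composition of them crosses the identity (Theorem \ref{thm:dom}). The pool size and the sizes of the groups play no role.
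\item Some fair policy avoids a fixed share of the price of fairness of $\pi^U$, on all scales simultaneously, if and only if a certain system of Abel equations has no monotone solution (Theorem \ref{thm:unif}). When the groups are strictly ordered by stochastic dominance, this never happens with two groups, but it happens on an open and dense set of instances with three or more.
\item When disparities are small, the avoidable share has an explicit limit (Theorem \ref{thm:limit}). We find its largest value over ordered groups, and this value tends to one as the number of groups grows.
\end{enumerate}

For $K\geq3$, percentile ranking is the best fair rule that scores each applicant separately (Proposition \ref{prop:score}). Whenever it is dominated, then, so is every fair scoring rule, and no improvement in fair prediction can close the gap. With three groups, the gap has a cause that cannot be seen with a binary protected attribute. Four substitutions, which together leave every group's hiring rate unchanged, can raise the whole distribution of performance because two quantile maps fail to commute.

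\section{Related work}\label{sec:lit}

The closest work is \citet{ZR}, whose model and fairness criterion we adopt, allowing any number of groups. Their comparison with $\pi^U$ consists of one instance with two applicants, evaluated by expected performance. To our knowledge, the instances in which percentile ranking is dominated have not been characterized before. Four other lines of work are relevant.

\textit{1) Percentiles in fair prediction and selection.} Within-group percentiles underlie optimal regression under statistical parity \citep{Ch20,LG20,CS22}, and thresholding them gives optimal fair classifiers \citep{Ga23}. \citet{SY24} show that they are optimal privacy-preserving signals for a broad class of decision problems. \citet{KRW17} and \citet{Gr22} use them to define merit across groups. The cost of parity in selection has been studied for a given utility by \citet{Em20} and \citet{BN26}, among others. We compare policies for all utilities at once.

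\textit{2) Opportunistic scheduling.} Both policies of \citet{ZR} have counterparts in the allocation of a wireless channel. \citet{LCS01} showed that additive offsets maximize a given utility under time-sharing constraints, while \citet{Pa05} and \citet{PV09} studied the rule that serves the user with the highest quantile. The latter rule also supplies a benchmark in the repeated auctions of \citet{Cs26}. Our characterization applies to a fixed pool composition as well as to a random one, so it covers scheduling with independent users and equal time shares.

\textit{3) Ordinal efficiency.} \citet{BM01} evaluate random assignments by stochastic dominance and characterize efficiency by the absence of improving cycles. \citet{Mc02} relates this to optimality for some utilities. We borrow the idea of looking for cycles. In our problem there is a single decision-maker, the outcomes form a continuum, and the cycles must also balance the hiring rates.

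\textit{4) Changes of scale.} \citet{Le70} asked when one change of scale can turn several distribution functions into translates of each other, and studied this through the group generated by the maps $T_{yz}$. Monotone solutions of the associated Abel equations correspond to invariant measures, a classical subject in one-dimensional dynamics \citep{Pl75}. Thus the group is not new. Our contribution is to show that it determines whether a fair decision can be improved.

\section{Fair decisions without a performance scale}\label{sec:model}

There are $G\geq2$ groups with population shares $\rho_1,\dots,\rho_G>0$, and $K\geq 2$ i.i.d.\ applicants $(V^k,Z^k)$. In the model of \citet{ZR}, $V^k=\beta^\top X^k$ for a vector $X^k$ of attributes. We write $\bZ=(Z^1,\dots,Z^K)$ and treat the distributions as known. Throughout, the cdfs $F_z$ are continuous, strictly increasing on $\R$, and not all identical. All of our notions are invariant under increasing changes of scale, so any other common interval of support can take the place of $\R$.

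A policy $\pi$ selects an index in $\{1,\dots,K\}$ from the applicants' data, possibly at random. It is \textit{fair} if $P(\pi=k\mid\bZ)=1/K$ for all $k$, in which case $Z^\pi$ has distribution $\rho$. The percentiles $U^k=F_{Z^k}(V^k)$ are i.i.d.\ uniform and independent of $\bZ$, so $\pi^U=\arg\max_kU^k$ is fair. The policy $\pi^{\max}=\arg\max_kV^k$ usually is not. We abbreviate $V^U=V^{\pi^U}$, $Z^U=Z^{\pi^U}$ and $V^{\max}=\max_kV^k$.

The \textit{loss} of a policy at level $t$ is
\begin{equation*}
L_\pi(t)=P\left(V^\pi\leq t<V^{\max}\right)=P(V^{\max}>t)-P(V^\pi>t),
\end{equation*}
the probability that some applicant exceeds $t$ but the hire does not. We write $L_U$ for the loss of $\pi^U$. Given $Z^U=z$, the cdf of $V^U$ is $F_z^K$. Hence, with $F=(F_1,\dots,F_G)$,
\begin{equation}\label{eq:LU}
L_U(t)=J(F(t)),\qquad J(f)=\sum_z\rho_zf_z^K-\Big(\sum_z\rho_zf_z\Big)^K.
\end{equation}
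By strict convexity, $L_U$ is positive exactly on the nonempty open set
\begin{equation*}
\cO=\{t: F_1(t),\dots,F_G(t)\mbox{ are not all equal}\}.
\end{equation*}

We say that $\pi$ \textit{dominates} $\pi^U$ if $L_\pi\leq L_U$ everywhere, with strict inequality somewhere. We call $\pi^U$ \textit{dominated} if some fair policy dominates it. To measure the improvement, define
\begin{equation}\label{eq:theta}
\theta^*=\inf\left\{\theta\geq0:\mbox{ some fair $\pi$ has }L_\pi(t)\leq\theta L_U(t)\mbox{ for all }t\right\}.
\end{equation}
An employer with a bounded nondecreasing utility $u$ pays the price of fairness
\begin{equation*}
C_u(\pi)=\E\left[u(V^{\max})-u(V^\pi)\right]=\int L_\pi\,du.
\end{equation*}
Thus $1-\theta^*$ is the share of the price of percentile ranking that one policy can avoid for all utilities. The next result, proved in the Appendix, shows that tailoring the policy to the utility would not improve this guarantee.

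\begin{prop}\label{prop:minimax}
The infimum in (\ref{eq:theta}) is attained, and
\begin{equation*}
\theta^*=\sup_u\frac{\min_{\pi\ \mathrm{fair}}C_u(\pi)}{C_u(\pi^U)},
\end{equation*}
where $u$ ranges over the bounded nondecreasing functions with $C_u(\pi^U)>0$.
\end{prop}

Section \ref{sec:score} explains why $\pi^U$ is the right representative of fair prediction. Section \ref{sec:cycle} illustrates how it can be dominated, and Section \ref{sec:char} states the characterization.

\subsection{Why it is enough to study percentile ranking}\label{sec:score}

A \textit{scoring rule} applies the same procedure to each applicant's own data, possibly with independent randomization, and hires the applicant with the highest score. Ties are broken by independent uniform draws, which can be absorbed into the score. We may therefore assume that the score has a continuous cdf $A_z$ in each group $z$.

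\begin{prop}\label{prop:score}
If $K\geq3$, every fair scoring rule $\pi$ satisfies $L_\pi\geq L_U$.
\end{prop}

\begin{pf}
The first step is a version of an identity of \citet{Le51}. Consider a pool with $j\geq1$ applicants from group $y$ and the rest from group $z$. Fairness gives $\int A_y^{j-1}A_z^{K-j}\,dA_y=1/K$. Combining the cases $j=K,K-1,K-2$ yields
\begin{equation*}
\int A_y^{K-3}(A_y-A_z)^2\,dA_y=\frac1K-\frac2K+\frac1K=0.
\end{equation*}
By continuity, $A_y=A_z$ on the support of $dA_y$, and by monotonicity they agree everywhere. So the score has the same cdf in all groups, and we may replace it by a score $S$ that is uniform in each group. Then $P(V^\pi>t)=K\,\E[S^{K-1}1_{\{V>t\}}]$. Given $Z=z$, the event $\{V>t\}$ has probability $1-F_z(t)$, so the conditional expectation is at most its value for the event $\{S>F_z(t)\}$. Therefore $P(V^\pi>t)\leq\sum_z\rho_z(1-F_z(t)^K)=P(V^U>t)$.
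\end{pf}

\subsection{Why ordered groups do not protect percentile ranking}\label{sec:cycle}

Suppose that $F_1>F_2>\dots>F_G$ everywhere, in which case we call the groups \textit{strictly ordered}. Overruling $\pi^U$ can then produce a better hire only by moving the position to a higher group. Fairness requires this to be paid back by moving a position down, which produces a worse hire. One might expect that some utility would always find the trade unfavorable.

To see why this fails, let $W$ be standard normal, and let the performance in three groups be distributed as $W$, $W+1$ and $W+3+\tanh W$. Then $T_{12}(x)=x+1$ and $T_{13}(x)=x+3+\tanh x$. Each row of Table \ref{tab:cycle} describes an event with positive probability, because
\begin{equation*}
T_{12}(0)>0.9,\qquad T_{13}(0.9)>4.5,\qquad T_{21}(4.5)>3.3,\qquad T_{31}(3.3)>0.
\end{equation*}
Make each of the four substitutions with the same small overall probability. The first and third have opposite effects on the hiring rates, and so do the second and fourth. We give up hires below $0$, $0.9$, $3.3$ and $4.5$, and we receive hires above the same four levels. Every strictly increasing utility gains.

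\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Choice of $\pi^U$ & Rejected applicant to be hired instead\\ \hline
group 1, performance below $0$ & group 2, performance above $0.9$\\
group 1, performance below $0.9$ & group 3, performance above $4.5$\\
group 2, performance below $4.5$ & group 1, performance above $3.3$\\
group 3, performance below $3.3$ & group 1, performance above $0$\\ \hline
\end{tabular}
\caption{Four substitutions that improve on percentile ranking.}\label{tab:cycle}
\end{table}

\subsection{Characterization of dominance}\label{sec:char}

Let $\Gamma$ be the set of all finite compositions of the maps $T_{yz}=F_z^{-1}\circ F_y$. Since $T_{zy}=T_{yz}^{-1}$, it is a group of increasing homeomorphisms of $\R$. We say that $g\in\Gamma$ \textit{crosses the identity} if $g(x)>x$ for some $x$ and $g(x')<x'$ for some $x'$.

\begin{thm}\label{thm:dom}
Percentile ranking is undominated if and only if $\Gamma$ is commutative and no element of $\Gamma$ crosses the identity.
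\end{thm}

For the second result, define a \textit{shift scale} to be a function $u:\cO\to\R$ that is nondecreasing on each connected component of $\cO$ and solves the Abel equations
\begin{equation}\label{eq:abel}
u(T_{yz}(x))=u(x)+c_z-c_y,\qquad x\in\cO,\quad 1\leq y,z\leq G,
\end{equation}
for some constants $c_1,\dots,c_G$ that are not all equal. On such a scale, the groups differ only by additive shifts. The equations make sense because the complement of $\cO$ is the set of points fixed by all of $\Gamma$, so each component of $\cO$ is mapped onto itself.

\begin{thm}\label{thm:unif}
We have $\theta^*<1$ if and only if there is no shift scale.
\end{thm}

Both theorems are proved in Section \ref{sec:proof}. Neither condition involves $K$ or $\rho$. The same proofs apply conditionally on any value of $\bZ$ in which every group is present, since $L_U$ is then the gap between the arithmetic and geometric means of the numbers $F_{Z^k}(t)^K$, which is again positive exactly on $\cO$. The following consequences are proved in the Appendix.

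\begin{cor}\label{cor:cases}
\begin{itemize}
\item[i)] Let $G=2$. If $F_1-F_2$ takes both signs, then $\theta^*<1$. Otherwise $\pi^U$ is undominated.
\item[ii)] Let the $F_z$ belong to one location-scale family. If the scale parameters are all equal, then $\pi^U$ is undominated. Otherwise $\theta^*<1$.
\item[iii)] Let $G\geq3$. Among strictly ordered instances, those with $\theta^*<1$ form an open and dense set for the distance $\max_z\sup_t|F_z(t)-\tilde F_z(t)|$.
\end{itemize}
\end{cor}

\section{Size of the improvement}\label{sec:size}

We now compute $\theta^*$ when the disparities between groups are small. The price of fairness is then small too, but the share of it that can be avoided has a nontrivial limit. Section \ref{sec:limit} gives the limit, and Section \ref{sec:ordered} finds its extreme value over ordered groups.

\subsection{Exact limit for small disparities}\label{sec:limit}

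It is convenient to measure performance on $(0,1)$, on the scale where the common limiting distribution is uniform.

\begin{assum}\label{a1}
For small $\epsilon>0$, the cdfs $F_z^\epsilon$ are continuous and strictly increasing on $[0,1]$, and the following hold as $\epsilon\to0$:
\begin{itemize}
\item[i)] $F_z^\epsilon(s)=s+\epsilon a_z(s)+o(\epsilon)$ uniformly in $s$, where $a_1,\dots,a_G$ are continuous and not all identical.
\item[ii)] $F_z^\epsilon$ has a density that converges to $1$ uniformly on compact subsets of $(0,1)$.
\end{itemize}
\end{assum}

For $f,f'\in\R^G$, let $\langle f,f'\rangle$ be the covariance of $f_Z$ and $f'_Z$ under $Z\sim\rho$, and let $\|f\|^2=\langle f,f\rangle$. Let $M$ be the maximum of $K-1$ independent uniform variables, which represents the strongest rival of a given applicant. Write $a=(a_1,\dots,a_G)$.

\begin{thm}\label{thm:limit}
Under Assumption \ref{a1},
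\begin{equation}\label{eq:limit}
\lim_{\epsilon\to0}\theta^*=\theta_0:=\left(\frac{\|\E\,a(M)\|}{\E\,\|a(M)\|}\right)^2.
\end{equation}
\end{thm}

The proof is in the Appendix. The vector $a(s)$ is the pattern of disadvantage at level $s$. Percentile ranking corrects this pattern at every level, although fairness only requires its average to be corrected. By the equality case of the triangle inequality, $\theta_0=1$ only if the centered vectors $a(s)$ all point in the same direction.

The proof also gives a policy that approaches the limit. Up to a small correction that makes it exactly fair, it hires the applicant with the largest value of
\begin{equation*}
V^k+\epsilon\,\frac{h(V^k)}{\E\,h(M)}\,\E\,a_z(M)\Big|_{z=Z^k},
\end{equation*}
where $h$ is a smooth approximation of $\|a\|$. Each group receives a bonus proportional to its average disadvantage, and the bonuses are largest at the levels where the groups differ most.

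\subsection{Sharp bound for ordered groups}\label{sec:ordered}

Let $p_i=\rho_1+\dots+\rho_i$ and $\sigma_i=\sqrt{p_i(1-p_i)}$, so that $\sigma_0=\sigma_G=0$. Define
\begin{equation*}
R(\rho)=\sum_{z=1}^G\frac{(\sigma_z-\sigma_{z-1})^2}{\rho_z}.
\end{equation*}

\begin{cor}\label{cor:ordered}
If $a_1\geq\dots\geq a_G$, then $\theta_0\geq1/R(\rho)$. For every $K$ and $\rho$, this bound is attained, and it is approached by strictly ordered instances. For equal shares, $1/R(\rho)$ equals $1$ when $G=2$, $3/4$ when $G=3$, and $(2+o(1))/\log G$ as $G\to\infty$.
\end{cor}

\begin{pf}
We use the maximin contrast of \citet{AT63}. Let $e_z=(\sigma_z-\sigma_{z-1})/\rho_z$, and for $1\leq i<G$ let $v^i_z=1_{\{z\leq i\}}/\sigma_i$. Then $e$ has mean zero, $\|e\|^2=R(\rho)$, and $\|v^i\|=\langle e,v^i\rangle=1$. Up to an additive constant, any nonincreasing vector $f$ equals $\sum_i\lambda_iv^i$ with $\lambda_i\geq0$. Hence $\|f\|\leq\sum_i\lambda_i=\langle e,f\rangle$, and
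\begin{equation*}
\E\|a(M)\|\leq\langle e,\E\,a(M)\rangle\leq\sqrt{R(\rho)}\,\|\E\,a(M)\|.
\end{equation*}
This proves the bound.

The vector $e$ is strictly decreasing, because $\sqrt{p(1-p)}$ is strictly concave. Let $\lambda_i$ be its coefficients as above, so that $\sum_i\lambda_i=R(\rho)$. Choose smooth functions $h_i\geq0$ with disjoint compact supports in $(0,1)$ and $\E\,h_i(M)=1$. Put $a=\sum_i\lambda_ih_iv^i$ and $F^\epsilon_z(s)=s+\epsilon a_z(s)$. Then $\|\E\,a(M)\|^2=R(\rho)=\E\|a(M)\|$, which gives equality. Adding a small positive multiple of $s(1-s)e$ to $a(s)$ makes the order strict.

For equal shares, $R=1$ when $G=2$ and $R=4/3$ when $G=3$. The squared derivative of $\sqrt{p(1-p)}$ is $\frac1{4p(1-p)}-1$, and comparison with its integral over $[1/G,1-1/G]$ gives $R=\frac12\log G+O(1)$.
\end{pf}

In particular, $\theta^*$ can be arbitrarily close to zero in strictly ordered instances with many groups. In these instances, one fair policy removes nearly all of the price of percentile ranking, whatever the utility.

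\section{Proof of the characterization}\label{sec:proof}

We first describe the ways in which a policy can overrule $\pi^U$. Let $\cE$ be the finite-dimensional space of arrays $b(\bz,k)$, indexed by $\bz\in\{1,\dots,G\}^K$ and $k\leq K$, such that $\sum_kb(\bz,k)=0$ for every $\bz$. The \textit{imbalance} of a policy is the array $B(\pi)\in\cE$ given by
\begin{equation*}
B(\pi)(\bz,k)=P(\bZ=\bz,\ \pi=k)-P(\bZ=\bz)/K.
\end{equation*}
A policy is fair exactly when $B(\pi)=0$. If we choose among several policies by an independent lottery, both the imbalance and the loss are averaged.

An \textit{exchange} is a triple $\ell=(\bz,j,k)$ with $j\neq k$, and stands for hiring $k$ in place of $j$ when $\bZ=\bz$. We associate with it the map $T_\ell=T_{z^jz^k}$ and the array $b_\ell\in\cE$ that equals $1$ at $(\bz,k)$, $-1$ at $(\bz,j)$, and $0$ elsewhere. A \textit{chain} is a finite sequence $w=\ell_1\cdots\ell_m$ of exchanges, with
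\begin{equation*}
T_w=T_{\ell_m}\circ\dots\circ T_{\ell_1},\qquad b_w=b_{\ell_1}+\dots+b_{\ell_m}.
\end{equation*}
Every element of $\Gamma$ is of the form $T_w$. The reversed chain $\bar w$ lists the exchanges backwards with $j$ and $k$ swapped, and has map $T_w^{-1}$ and array $-b_w$. We call $w$ \textit{ascending} if $T_w(x)>x$ for at least one $x$.

\subsection{Ascending chains and dominance}

\begin{lem}\label{lem:chain}
If $w$ is ascending, there are $\delta>0$ and a policy $\pi$, not necessarily fair, that dominates $\pi^U$ and has $B(\pi)=\delta b_w$.
\end{lem}

\begin{pf}
Let $T_w(x_1)>x_1$ and put $x_{m+1}=x_1$. By continuity, we can choose $x_2,\dots,x_m$ so that $x_{i+1}<T_{\ell_i}(x_i)$ for every $i\leq m$. For $\ell_i=(\bz,j,k)$, define
\begin{equation*}
E_i=\left\{\bZ=\bz,\ \pi^U=j,\ V^j<x_i,\ V^k>x_{i+1}\right\}.
\end{equation*}
This event occurs if $\bZ=\bz$, if $F_{z^k}(x_{i+1})<U^k<U^j<F_{z^j}(x_i)$, and if all other percentiles are below $U^j$. Hence $P(E_i)>0$. Let $\delta=\min_iP(E_i)/m$.

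The policy independently draws an index $i$ with probability $\delta/P(E_i)$, and no index with the remaining probability. If $i$ is drawn and $E_i$ occurs, it makes the exchange $\ell_i$. In all other cases it follows $\pi^U$. Each of the $m$ exchanges is made with probability $\delta$, so $B(\pi)=\delta b_w$. For bounded nondecreasing $u$,
\begin{equation*}
\E\,u(V^\pi)-\E\,u(V^U)\geq\delta\sum_{i=1}^m\left(u(x_{i+1})-u(x_i)\right)=0,
\end{equation*}
and the inequality is strict if $u$ is strictly increasing.
\end{pf}

The converse takes more work. A dominating policy may make exchanges at a continuum of performance levels, and we must extract finitely many chains from it.

\begin{lem}\label{lem:cycles}
Percentile ranking is dominated if and only if $0$ is a convex combination of finitely many arrays $b_w$ with $w$ ascending.
\end{lem}

\begin{pf}
Given such a combination, a suitable lottery over the policies of Lemma \ref{lem:chain} is fair and dominates $\pi^U$. Conversely, let a fair policy $\pi$ dominate $\pi^U$. The event $D=\{\pi\neq\pi^U\}$ has positive probability, and we condition on it.

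\textit{Step 1: A stationary pair of levels.} Define the random exchange $\ell_0=(\bZ,\pi^U,\pi)$. Both policies are fair and $\pi^U$ hires the largest percentile, so
\begin{equation*}
\E[b_{\ell_0}\mid D]=\frac{B(\pi)-B(\pi^U)}{P(D)}=0,\qquad V^\pi<T_{\ell_0}(V^U)\quad\mbox{a.s.\ on }D.
\end{equation*}
Let $H$ and $\tilde H$ be the conditional cdfs of $V^U$ and $V^\pi$. They are continuous, and $\tilde H\leq H$ because the policies agree outside $D$. Put $Y_0=V^U$ and $Y_1=H^{-1}(\tilde H(V^\pi))$, using the left-continuous inverse. Then $Y_1$ has the same law as $Y_0$, and $Y_1\leq V^\pi<T_{\ell_0}(Y_0)$. Given $Y_1$, draw $(\ell_1,Y_2)$ from the conditional law of $(\ell_0,Y_1)$ given $Y_0$. The triples $(Y_0,\ell_0,Y_1)$ and $(Y_1,\ell_1,Y_2)$ have the same law.

\textit{Step 2: Reduction to countably many levels.} Fix an enumeration of the rationals. For $i=0,1$, let $r_i$ be the first rational in the nonempty interval $(T_{\ell_i}^{-1}(Y_{i+1}),Y_i)$. Then $r_0$ and $r_1$ have the same law $\nu$, and
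\begin{equation}\label{eq:rational}
r_1<Y_1<T_{\ell_0}(r_0).
\end{equation}

\textit{Step 3: Decomposition into cycles.} Consider the Markov chain on $\{r:\nu(r)>0\}$ that, from state $r$, draws an exchange and a next state from the conditional law of $(\ell_0,r_1)$ given $r_0=r$. It has stationary distribution $\nu$, so its states split into closed, positive recurrent classes. Choose one state $o$ in each class. Start the process at $o$, and let $w(o)$ be the random sequence of exchanges drawn until it first returns to $o$. Iterating (\ref{eq:rational}) gives $o<T_{w(o)}(o)$, so $w(o)$ is ascending.

For $r$ in the class of $o$, the expected number of departures from $r$ during this excursion is $\nu(r)/\nu(o)$ \citep[Theorems 1.7.5--1.7.7]{No97}. Consequently,
\begin{equation*}
\sum_o\nu(o)\,\E\,b_{w(o)}=\E[b_{\ell_0}\mid D]=0.
\end{equation*}
The convergence is absolute, because the expected lengths of the excursions, weighted by $\nu(o)$, sum to one. After normalizing the weights $\nu(o)$, we see that $0$ is the mean of an integrable random vector with values in $\{b_w:w\mbox{ ascending}\}$. In finite dimensions, the mean of a random vector with values in a convex set belongs to that set, whether or not it is closed \citep[Section 2.7]{Fe67}. Applying this to the convex hull completes the proof.
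\end{pf}

\subsection{Proof of Theorem \ref{thm:dom}}

Suppose that $T_v$ and $T_w$ do not commute. The chain $vw\bar v\bar w$ has array $0$ and its map is not the identity, so either this chain or its reverse is ascending. Suppose instead that $T_w$ crosses the identity. Then $w$ and $\bar w$ are both ascending, and their arrays average to $0$. In both cases, $\pi^U$ is dominated by Lemma \ref{lem:cycles}.

Now suppose that $\Gamma$ is commutative, that no element crosses the identity, and that $\pi^U$ is dominated. The arrays $b_w$ have integer entries, so the weights in Lemma \ref{lem:cycles} can be taken rational. Clearing denominators, we get ascending chains $w_1,\dots,w_n$, with repetitions allowed, whose concatenation $w$ has $b_w=0$. Each $T_{w_i}$ exceeds the identity somewhere, and hence is nowhere below it. It follows that $T_w(x)\geq T_{w_1}(x)>x$ for some $x$. On the other hand, $T_{yz}=T_{1z}\circ T_{1y}^{-1}$, so commutativity gives
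\begin{equation*}
T_w=\prod_{\bz,k}\left(T_{1z^k}\right)^{b_w(\bz,k)}=\mathrm{id}.
\end{equation*}
This is a contradiction.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:unif}}\label{sec:unifproof}

Let $\cC\subseteq\cE$ be the convex cone generated by the arrays of ascending chains. The three steps below show that the conditions $\cC=\cE$, $\theta^*<1$, and the absence of a shift scale are equivalent.

\textit{Step 1: If $\cC=\cE$, then $\theta^*<1$.} By Lemma \ref{lem:chain}, we can write $-B(\pi^{\max})=\sum_{i=1}^n\alpha_iB(\pi_i)$, where $\alpha_i\geq0$ and each $\pi_i$ dominates $\pi^U$. The lottery over $\pi^{\max},\pi_1,\dots,\pi_n$ with weights proportional to $1,\alpha_1,\dots,\alpha_n$ is fair. Since $\pi^{\max}$ has no loss, the loss of the lottery is at most $\frac{\alpha}{1+\alpha}L_U$, where $\alpha=\sum_i\alpha_i$.

\textit{Step 2: If $\cC\neq\cE$, then there is a shift scale.} A convex cone other than $\cE$ lies in a half-space. So there is a nonzero linear functional $\tau$ on $\cE$ with $\tau(b_w)\geq0$ for all ascending $w$. Fix a component $I$ of $\cO$ and a point $x_0\in I$. The supremum and infimum of the orbit $\Gamma x_0$, when finite, are fixed by all of $\Gamma$. They are therefore the endpoints of $I$. As in the construction of a potential by \citet{Ro66}, define
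\begin{equation*}
u(x)=\sup\left\{\tau(b_w):T_w(x_0)<x\right\},\qquad x\in I.
\end{equation*}
The set on the right is nonempty. To see that it is bounded above, choose $v$ with $T_v(x_0)>x$. If $T_w(x_0)<x$, the chain $\bar wv$ sends $T_w(x_0)$ to $T_v(x_0)$. It is ascending, so $\tau(b_w)\leq\tau(b_v)$. Thus $u$ is finite, and it is clearly nondecreasing.

Appending an exchange $\ell$ to $w$ shows that $u(T_\ell(x))\geq u(x)+\tau(b_\ell)$, and the reversed exchange gives the opposite inequality. After defining $u$ in this way on each component, we have
\begin{equation*}
u(T_\ell(x))=u(x)+\tau(b_\ell),\qquad x\in\cO.
\end{equation*}
In particular, $u\circ T_{1z}-u$ is a constant $c_z$, and (\ref{eq:abel}) follows. If the $c_z$ were all equal, $\tau$ would vanish on every $b_\ell$. This is impossible because these arrays span $\cE$.

\textit{Step 3: If there is a shift scale, then $\theta^*=1$.} Some care is needed because $u$ need not be integrable. Replacing $u$ by its left limits preserves (\ref{eq:abel}). Let $\mu$ be the $\sigma$-finite measure on $\cO$ with $\mu[x,x')=u(x')-u(x)$ for $x<x'$ in the same component. It is nonzero because the $c_z$ are not all equal.

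Suppose that a fair policy has $L_\pi\leq\theta L_U$ with $\theta<1$. Let $N$ be the countable set consisting of the rationals outside $\cO$ and the finite endpoints of the components of $\cO$. Both losses vanish on $N$, so the interval $[\min(V^\pi,V^U),V^{\max}]$ almost surely misses $N$. On $\{\pi\neq\pi^U\}$ this interval has positive length, and so it lies in one component of $\cO$. Let $\Delta=u(V^\pi)-u(V^U)$ on that event, and $\Delta=0$ otherwise.

Since $V^\pi\leq T_{Z^UZ^\pi}(V^U)$, equation (\ref{eq:abel}) gives $\Delta\leq c_{Z^\pi}-c_{Z^U}$. The right-hand side is bounded and has mean zero by fairness. Hence $\E\Delta^+<\infty$ and $\E\Delta\leq0$. However, Tonelli's theorem gives
\begin{equation*}
\E\Delta^+=\int_{\cO}P(V^U\leq t<V^\pi)\,\mu(dt),\qquad
\E\Delta^-=\int_{\cO}P(V^\pi\leq t<V^U)\,\mu(dt).
\end{equation*}
The first integrand exceeds the second by $L_U(t)-L_\pi(t)$, which is positive on $\cO$. So $\E\Delta>0$, a contradiction.\hfill$\Box$

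\medskip
We record a necessary condition for a shift scale that is easy to check.

\begin{lem}\label{lem:commute}
If $\cO=\R$ and there is a shift scale, then there is a nonempty $\Gamma$-invariant set on which all elements of $\Gamma$ commute.
\end{lem}

\begin{pf}
Each $g\in\Gamma$ satisfies $u\circ g=u+c_g$ for a constant $c_g$. Some $c_g$ is nonzero, so $u$ is unbounded in both directions, and $x_\alpha=\inf\{x:u(x)\geq\alpha\}$ is finite for all $\alpha\in\R$. We have $g(x_\alpha)=x_{\alpha+c_g}$, so the set of all $x_\alpha$ has the required properties.
\end{pf}

\section{Examples}\label{sec:examples}

\subsection{Normal performance}

By Corollary \ref{cor:cases}(ii), percentile ranking among normal groups is undominated only if all the variances agree. To see the size of the effect, take two groups with distributions $\mathcal N(0,1)$ and $\mathcal N(\epsilon m,(1+\epsilon)^2)$. Let $\varphi$ and $\Phi$ be the standard normal density and cdf. On the scale $s=\Phi(x)$, Assumption \ref{a1} holds with $a_1=0$ and $a_2=-(m+x)\varphi(x)$. Therefore
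\begin{equation*}
\theta_0=\left(\frac{\int(m+x)\,\varphi(x)^2\,\Phi(x)^{K-2}\,dx}{\int|m+x|\,\varphi(x)^2\,\Phi(x)^{K-2}\,dx}\right)^2.
\end{equation*}
The case of equal means, $m=0$, is the one that \citet{ZR} use to argue against parity of treatment. For $K=3$, integration by parts shows that the numerator is $\frac12\int\varphi^3=\frac1{4\pi\sqrt3}$. By symmetry, the denominator is $\int_0^\infty x\varphi(x)^2dx=\frac1{4\pi}$. Hence $\theta_0=1/3$, and two thirds of the price can be avoided on every scale.

The location of the crossing matters. For fixed $m$, we have $\theta_0\to1$ as $K\to\infty$, because the cdfs cross far below the level at which the position is contested. For every $K$, however, one value of $m$ makes the numerator vanish, and then $\theta_0=0$.

\subsection{Ordered groups}

Let three groups have gamma distributions with a common scale $1$ and shapes $1$, $2$ and $3$. They are ordered even in likelihood ratio. As $x\to0$, we have $T_{12}(x)\sim(2x)^{1/2}$ and $T_{13}(x)\sim(6x)^{1/3}$, so
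\begin{equation*}
T_{12}(T_{13}(x))\sim(48x)^{1/6},\qquad T_{13}(T_{12}(x))\sim(72x)^{1/6}.
\end{equation*}
The maps fail to commute at all small $x$, and every nonempty invariant set accumulates at $0$. Lemma \ref{lem:commute} and Theorem \ref{thm:unif} give $\theta^*<1$ for every $K$ and $\rho$. If any one of the three groups is removed, percentile ranking becomes undominated.

The conditions of the two theorems are distinct. Take $T_{12}(x)=x+1$ and $T_{13}(x)=x+2+\frac14\sin(\pi x)$. These maps do not commute, so $\pi^U$ is dominated. But $u(x)=\lfloor x\rfloor$ is a shift scale, so $\theta^*=1$.

\section{Conclusion}

We have determined when ranking by fair predictions can be improved without any agreement on the scale of performance. With a binary attribute, this is possible exactly when the two distribution functions cross. With three or more groups, percentile ranking is undominated only if the quantile maps commute, and this generically fails. When disparities are small, the avoidable share of its price measures how much the pattern of disadvantage changes across the levels at which applicants compete.

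Our results concern known distributions and a single position. They say when an improvement exists for disparities of any size, but we have evaluated $\theta^*$ only in the limit of small disparities. In particular, we do not know whether the bound $1/R(\rho)$ of Corollary \ref{cor:ordered} holds for all ordered instances.

\section{Appendix: proofs}

This appendix contains the three proofs that were postponed.

\subsection{Proof of Proposition \ref{prop:minimax}}

Identify a policy with its selection probabilities given $(V^k,Z^k)_{k\leq K}$. The fair policies then form a convex, weak$^*$ compact subset of $L^\infty$, on which $L_\pi(t)$ and $C_u(\pi)$ are continuous and affine. Let $\bar\theta$ be the supremum in the statement. Integrating the inequality $L_\pi\leq\theta L_U$ against $du$ shows that $\bar\theta\leq\theta^*$.

Fix levels $t_1,\dots,t_n$. As $\pi$ ranges over fair policies, the vectors $(L_\pi(t_i)-\bar\theta L_U(t_i))_{i\leq n}$ form a compact convex set. If this set missed the nonpositive orthant, strict separation would give weights $\lambda_i\geq0$ such that $u(v)=\sum_i\lambda_i1_{\{v>t_i\}}$ satisfies $\min_\pi C_u(\pi)>\bar\theta C_u(\pi^U)$. Since $\pi^U$ is fair, this forces $C_u(\pi^U)>0$ and contradicts the definition of $\bar\theta$. So some fair policy has $L_\pi\leq\bar\theta L_U$ at $t_1,\dots,t_n$. By compactness, one fair policy satisfies this inequality at every level.\hfill$\Box$

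\subsection{Proof of Corollary \ref{cor:cases}}

If $F_y(t)>F_z(t)$ for some $t$, then $T_{yz}(t)>t$, so any shift scale has $c_z\geq c_y$. Thus $c_y=c_z$ whenever $F_y-F_z$ takes both signs.

(i) If $F_1-F_2$ takes both signs, there is no shift scale. Otherwise, $\Gamma$ consists of the powers of $T_{12}$, none of which crosses the identity.

(ii) With equal scale parameters, $\Gamma$ consists of translations. Otherwise, two groups with different scale parameters have crossing cdfs, and two groups with the same parameter both cross a third. All the $c_z$ would then be equal, so there is no shift scale.

(iii) By Section \ref{sec:unifproof}, $\theta^*<1$ if and only if $\cC=\cE$. In that case, finitely many ascending chains already generate $\cE$ as a cone. For fixed $w$ and $x$, the value $T_w(x)$ depends continuously on the instance, while $b_w$ does not depend on it. These chains therefore remain ascending in a neighborhood of the instance, which proves openness.

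For density, start from a strictly ordered instance. Since $T_{12}(x)>x$ everywhere, we can change the scale so that $T_{12}(x)=x+1$: map $[0,T_{12}(0)]$ linearly onto $[0,1]$ and extend along the orbits of $T_{12}$. This preserves both $\theta^*$ and the distance between instances. We perturb $g=T_{13}$ on $[0,6]$ and set $F_3=F_1\circ g^{-1}$, keeping the other cdfs fixed. A sufficiently small perturbation moves $F_3$ as little as we wish, on a compact set, and so preserves the strict order.

First replace $g$ on $[0,6]$ by a fine piecewise linear interpolation. Then
\begin{equation}\label{eq:curve}
x\mapsto\big(g(x+2)-g(x)-2,\ g(x+4)-g(x)-4\big),\qquad x\in[0,1],
\end{equation}
is a polygonal curve in the plane. Let $\psi$ be continuous and piecewise linear, equal to $1$ on $[0,1]$ and to $0$ outside $[-\frac12,\frac32]$. Adding $\delta_1\psi(x-2)+\delta_2\psi(x-4)$ to $g$ translates the curve by $(\delta_1,\delta_2)$, and keeps $g$ strictly increasing if the $\delta_i$ are small. Choose them so that the curve misses the origin.

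If the new instance had a shift scale, the set in Lemma \ref{lem:commute} would contain some $x\in[0,1]$, being invariant under integer translations. At this point, $g(x+n)=g(x)+n$ for all $n$, so (\ref{eq:curve}) would vanish. Hence there is no shift scale, and $\theta^*<1$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:limit}}

Let $\mathbf 1\in\R^G$ be the vector of ones. Expanding the polynomial in (\ref{eq:LU}) gives
\begin{equation}\label{eq:expand}
J(s\mathbf 1+\epsilon f)=\epsilon^2\binom K2s^{K-2}\|f\|^2+O(\epsilon^3),
\end{equation}
uniformly over $s\in[0,1]$ and bounded $f$. Recall that $M$ has density $(K-1)s^{K-2}$.

\textit{Step 1: Lower bound.} Fix $\eta>0$ and define
\begin{equation*}
\omega(s)=\frac1{\|a(s)\|+\eta},\qquad u(s)=\int_0^s\omega(r)\,dr,\qquad c=\frac{\E\,a(M)}{\E[1/\omega(M)]}\in\R^G.
\end{equation*}
Let $\phi$ be the inverse of $u$, extended by $0$ to the left of $0$ and by $1$ to the right of $u(1)$. It is Lipschitz. The adjusted value $W^k=u(V^k)+\epsilon c_{Z^k}$ has cdf $H_z(x)=F_z^\epsilon(\phi(x-\epsilon c_z))$ in group $z$. All fair policies have the same $\E\,c_{Z^\pi}$, so for any fair $\pi$,
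\begin{equation*}
C_u(\pi^U)-C_u(\pi)=\E\,W^\pi-\E\,W^{\pi^U}\leq\E\max_kW^k-\E\,W^{\pi^U}=\int_{\R}J(H(x))\,dx.
\end{equation*}
The last equality follows as in (\ref{eq:LU}). Hence
\begin{equation}\label{eq:lower}
(1-\theta^*)\int_0^1J(F^\epsilon(s))\,\omega(s)\,ds\leq\int_{\R}J(H(x))\,dx.
\end{equation}
The quotients $(H_z(x)-\phi(x))/\epsilon$ are uniformly bounded, and they vanish outside an $O(\epsilon)$ neighborhood of $[0,u(1)]$. At $x=u(s)$ with $0<s<1$, they converge to $a_z(s)-c_z/\omega(s)$. Divide (\ref{eq:lower}) by $\epsilon^2$, and apply (\ref{eq:expand}) and dominated convergence. With all functions evaluated at $M$, we get
\begin{equation*}
\limsup_{\epsilon\to0}\,(1-\theta^*)\leq\frac{\E\left[\omega\|a-c/\omega\|^2\right]}{\E\left[\omega\|a\|^2\right]}
=1-\frac{\|\E\,a\|^2}{\E[1/\omega]\;\E\left[\omega\|a\|^2\right]}.
\end{equation*}
As $\eta\to0$, both factors in the last denominator tend to $\E\|a\|$. Thus $\liminf\theta^*\geq\theta_0$.

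\textit{Step 2: Construction of an exactly fair policy.} Let $h$ be a smooth function with $0\leq h\leq\|a\|$ and $\E\,h(M)>0$, whose support is a compact subset of $\{s\in(0,1):\|a(s)\|>0\}$. For a fixed array $\gamma$, let $\pi_\gamma$ hire the applicant with the largest value of
\begin{equation*}
S^k=V^k+\epsilon\,\gamma(\bZ,k)\,h(V^k).
\end{equation*}
Condition on $\bZ=\bz$ and write $\gamma_k=\gamma(\bz,k)$. For small $\epsilon$, the map $v\mapsto v+\epsilon\gamma_kh(v)$ is an increasing bijection of $[0,1]$. The cdf of $S^k$ is therefore $A_k(s)=s-\epsilon d_k(s)+o(\epsilon)$, uniformly in $s$, where $d_k=\gamma_kh-a_{z^k}$. Since $dA_k$ converges weakly to the uniform distribution,
\begin{align}
P(\pi_\gamma=k\mid\bZ=\bz)-\frac1K&=\int\Big(\prod_{j\neq k}A_j-A_k^{K-1}\Big)dA_k\nonumber\\
&=\frac{\epsilon}{K-1}\sum_j\E\left[d_k(M)-d_j(M)\right]+o(\epsilon).\label{eq:imb}
\end{align}
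Put $\gamma^0(\bz,k)=\E\,a_{z^k}(M)/\E\,h(M)$. For $\gamma=\gamma^0+\eta e$ with $\eta>0$ and $e\in\cE$, the array (\ref{eq:imb}) belongs to $\cE$ and equals
\begin{equation*}
\epsilon\,\eta\,\frac K{K-1}\,\E[h(M)]\,e+o(\epsilon).
\end{equation*}
Let $e$ range over the vertices of a fixed simplex in $\cE$ that has $0$ in its interior. For small $\epsilon$, the convex hull of the corresponding arrays (\ref{eq:imb}) contains $0$. So some lottery over these finitely many policies is exactly fair.

\textit{Step 3: The loss of this policy.} If $h(t)=0$, then $S^k>t$ exactly when $V^k>t$, so $L_{\pi_\gamma}(t)=0$. Now let $t$ be in the support of $h$. All estimates below are uniform in such $t$. Choose $C$ so that $|S^k-V^k|\leq C\epsilon/2$ for all $k$.

A loss at level $t$ requires a winner $k$ and another applicant $j$ with
\begin{equation}\label{eq:pair}
V^k\leq t<V^j,\qquad S^k>S^j.
\end{equation}
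Both $V^j$ and $V^k$ are then within $C\epsilon$ of $t$, and no performance exceeds $t+C\epsilon$. By Assumption \ref{a1}(ii), the probability that three performances lie within $2C\epsilon$ of $t$ is $O(\epsilon^3)$. Apart from that event, a loss occurs exactly when (\ref{eq:pair}) holds for one ordered pair and the other $K-2$ performances are below $t-2C\epsilon$. The latter condition has probability $t^{K-2}+o(1)$. Since $h$ is Lipschitz, the set of pairs $(V^j,V^k)$ satisfying (\ref{eq:pair}) has area
\begin{equation*}
\tfrac12\epsilon^2h(t)^2\left((\gamma_k-\gamma_j)^+\right)^2+O(\epsilon^3),
\end{equation*}
and the joint density on this set is $1+o(1)$. Summing over pairs and averaging over $\bZ$,
\begin{equation*}
L_{\pi_\gamma}(t)=\epsilon^2t^{K-2}h(t)^2\sum_{j<k}\tfrac12\E\left(\gamma(\bZ,j)-\gamma(\bZ,k)\right)^2+o(\epsilon^2).
\end{equation*}
For the arrays of Step 2, each term of the sum is $\|\E\,a(M)\|^2/(\E\,h(M))^2+O(\eta)$. By (\ref{eq:expand}),
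\begin{equation*}
L_U(t)=\epsilon^2\binom K2t^{K-2}\|a(t)\|^2+o(\epsilon^2),
\end{equation*}
and $t^{K-2}\|a(t)\|^2$ is bounded away from zero on the support of $h$. Since $h\leq\|a\|$, the fair lottery of Step 2 shows that
\begin{equation*}
\limsup_{\epsilon\to0}\theta^*\leq\frac{\|\E\,a(M)\|^2}{(\E\,h(M))^2}+O(\eta).
\end{equation*}
Let $\eta\to0$, and then choose $h$ so that $\E\,h(M)$ approaches $\E\|a(M)\|$. This gives $\limsup\theta^*\leq\theta_0$.\hfill$\Box$

\end{document}
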